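# How much does stake inequality add to the price of restaking security?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chitra and Pai asked how much a restaked service must pay to be safe from an adversary with submodular profit. We study this question for arbitrary stake distributions. As in their model, operators hold fixed stakes, vote by stake, and incur a fixed cost for each service they run. We show that the price is governed by the narrowest range of stake sizes that holds enough capital. A lottery over this range bounds cascades against every subadditive adversary, without rebalancing. Against the worst submodular adversary, almost every service must pay as much, up to a logarithmic factor and a small change in the capital required. This lower bound assumes that the joint profit from all services is a constant fraction of total stake, well above any one stake, and well below the sum of the individual profits. It follows that with $n$ operators, a collateral ratio strictly between the integers $k\ge1$ and $k+1$, and services worth at most the average stake, the worst-case price is $n^{1/k}$ operators per service, up to a logarithm. For each given subadditive adversary, we characterize the rewards that can buy security, up to a logarithmic factor in rewards and a constant factor in collateral. Such rewards can be computed in polynomial time for $\ell_p$ adversaries. For general submodular adversaries, subexponentially many value queries force a polynomial loss.

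## 1 Introduction

A decentralized service is secure when corrupting it costs more than it yields. The cost is the stake that its node operators lose by misbehaving. Operators must be paid, so the service has to decide how many to hire and which ones.

**Restaking.** Restaking lets one unit of stake back many services [Eig23]. If profits from corruption add up across services, total stake must still exceed their sum. Chitra and Pai [CP24] argued that these profits are often submodular, meaning that attacks on many services have diminishing returns. Much less stake can then suffice. The simplest way to use it is for every operator to run every service, but then every service pays every operator. The question is how much of this bill is necessary.

**Risks of unequal stake.** Suppose half of the stake belongs to large operators and half to operators $Q$ times smaller. A committee with far fewer than $Q$ members is controlled by its large members, if it has any. So every cheap committee depends on just one half of the stake, and one of the halves controls at least half of the services. A linear adversary gains nothing from this, because half of the services are worth half as much. A submodular adversary may value half of the services nearly as much as all of them. To use all of its capital, the network must then pay for committees of size about $Q$. We show that this obstruction determines the price up to a logarithm.

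**Prior work.** Durvasula and Roughgarden [DR24] introduced the cascade model. They showed that for linear profits, overcollateralization by $1+\gamma$ limits the amplification of a shock to $1+1/\gamma$. Chitra and Pai [CP24] added rewards, operating costs and rebalancing. For $\ell_p$ profits, their cascade bound uses rewards of order $(\sigma_{\max}/\sigma_{\min})|S|^{1/p}$ times the operating cost. Here $\sigma_{\max}$ and $\sigma_{\min}$ are the extreme stakes and $S$ is the set of services. Their reward selection algorithm has a factor of order $|S|^{1/p}$ and an additive error. They prove no lower bound on the rewards that security requires.

Bar-Zur and Eyal [BE25] study partial allocations of stake, with linear profits and no operating costs, and question whether rebalancing can be fast enough. Zhang, Cho and Marmolejo-Cossío [ZCM26] study reward equilibria under random slashing. Mamageishvili and Sudakov [MS25] compare restaking with separate Proof-of-Stake systems. Their $\sqrt n$ separation already shows that unequal stakes and voting thresholds can have polynomial effects, although it concerns capital and linear profits.

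Random committees are standard [Gil+17]. Work on committees with unequal stakes lets the protocol assign new voting weights [GKR23, TF23, SYH25]. A restaking graph fixes each member's weight to be its stake. Our logarithmic terms come from familiar ideas on samplers and dispersers: a union bound over coalitions [Zuc97], and a random set that contains many neighborhoods [RT00].

### 1.1 Our results

We measure a service's reward in units of its cost per operator. Let $n$ be the number of operators and $N=n+|S|$. All services have the same corruption threshold $\alpha\in(0,1)$.

**A price for each service.** Let $\pi_s$ be the profit from corrupting service $s$, and let $\Phi$ be the profit from corrupting all services at once. Let $\sigma_V$ be the total stake, of which a shock may destroy a fraction $\psi$. A committee cannot be attacked after such a shock if it holds more than $W=\psi\sigma_V+\Phi/\alpha$. Define
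$$P_s(W)=\min\left\{\frac{\pi_s+b}{a}\;:\;\text{the operators with stake in }[a,b]\text{ hold at least }W\right\}.$$

Theorem 1 shows that rewards $O(P_s((1+\varepsilon)W)\log N)$ keep the loss from any cascade below $\varepsilon$ times the shock. This holds for all stakes and all subadditive adversaries, provided $\sigma_V\ge(1+\varepsilon)W$. Conversely, against the worst submodular adversary, almost all services (weighted by profit) must pay $\Omega(P_s((1-\varepsilon)W))$. The converse assumes that $\Phi\ge\varepsilon\sigma_V$ and that $\Phi/\sigma_{\max}$ and $\sum_s\pi_s/\Phi$ are large.

**Collateral versus rewards.** Call $\lambda=\sigma_V/W$ the collateral ratio. Suppose it is fixed with $k<\lambda<k+1$ for an integer $k\geq 1$, and no service is worth more than the average stake. Then the worst-case price is $n^{1/k}$ up to a factor $\log N$ (Corollary 1).

Power-law stakes show a transition at Zipf's law, where the $i$-th largest stake is $1/i$. With many small services and the worst submodular adversary, the price there is $n^{1/\lambda+o(1)}$. It is logarithmic for flatter power laws and constant for steeper ones (Corollary 2).

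**Specific adversaries and algorithms.** For any given subadditive adversary, security reduces to one inequality for each range of stakes. The reduction loses $O(\log N)$ in each service's reward and a constant factor in collateral (Theorem 2). It shows that the $\ell_p$ adversaries of [CP24] also force a polynomial price under Zipf stakes, when $\Phi$ is a small constant fraction of $\sigma_V$ (Corollary 3).

For $\ell_p$ adversaries with fixed $p>1$, we obtain an $O(\log N)$-approximation for arbitrary stakes, profits and costs. The benchmark is the cheapest network with a constant factor more overcollateralization (Theorem 3). For general submodular adversaries, any algorithm with subexponentially many value queries loses a factor $\Omega(n^{1/k}/\log n)$ (Theorem 4).

**Scope.** Our lotteries use operator-specific rewards, as does the last step of the proof in [CP24]. Operators join a service only when its reward covers their cost. The polynomial lower bounds require that operators cannot split their stake and that votes are weighted by stake. If services may reweight votes, the dependence on inequality disappears (§3.4).

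## 2 Model

**Restaking graphs.** A restaking graph $G$ is a bipartite graph between services $S$ and operators $V$, with $n=|V|$ and $N=|S|+|V|$. Operator $v$ has stake $\sigma_v>0$. The neighborhood $\partial s$ of a service is its *committee*. The adversary is a function $f:2^S\to\mathbb R_+$ giving the profit from corrupting a set of services at once. We write
$$\pi_s=f(\{s\})>0,\qquad \Phi=f(S),\qquad \pi_A=\sum_{s\in A}\pi_s,\qquad \sigma_B=\sum_{v\in B}\sigma_v.$$
Logarithms are natural.

**Security and cascades.** A pair $(A,B)$ with $\emptyset\ne A\subseteq S$ and $B\subseteq V$ is *feasible* if
$$\sigma_{B\cap\partial s}\ge\alpha\,\sigma_{\partial s}\qquad\text{for all }s\in A.$$
It is an *attack* if also $f(A)\ge\sigma_B$. The graph is *secure* if it has no attack. It is *$\gamma$-secure* if, in addition, $(1+\gamma)f(A)\le\sigma_B$ for every feasible pair. Since $(\{s\},\partial s)$ is feasible, every secure graph has
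$$\sigma_{\partial s}>\pi_s. \tag{1}$$

A *shock* removes a set $D\subseteq V$. A *cascade* after $D$ is a sequence $(A_1,B_1),(A_2,B_2),\dots$ in which each pair is an attack once $D$ and all earlier $A_i$ and $B_i$ are removed. The cascade coefficient $R_\psi(G)$ of [DR24] is $\psi$ plus the largest fraction of stake slashed by a cascade after a shock with $\sigma_D\le\psi\sigma_V$. We take $\psi\in[0,1)$.

We call $G$ *$(\psi,\varepsilon)$-robust* if every cascade after every such shock satisfies
$$\sum_i f(A_i)\le\varepsilon\,\sigma_D.$$
This implies that $G$ is secure and that $R_x(G)\le(1+\varepsilon)x$ for all $x\le\psi$. For $\psi=0$ it is the same as security.

**Subadditive adversaries.** Throughout, $f$ is monotone and subadditive with $f(\emptyset)=0$. This includes every monotone submodular adversary, and in particular $f_p(A)=(\sum_{s\in A}\pi_s^p)^{1/p}$. The largest adversary with given values $\pi$ and $\Phi$ is
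$$f^*(A)=\min\{\pi_A,\Phi\}.$$
It is submodular, and robustness against it implies robustness against all the others. Lower bounds for $f^*$ also hold for the strictly submodular adversary $f^*(A)+\delta\sqrt{\pi_A}$, for any $\delta>0$.

The *leverage* $L=\pi_S/\Phi\ge1$ measures the gain from submodularity. It equals $1$ for linear profits, and $|S|^{1-1/p}$ for $f_p$ with identical services. As above, $W=\psi\sigma_V+\Phi/\alpha$.

**Stake windows.** A *window* is a nonempty set of the form $U=\{v:a\le\sigma_v\le b\}$. Let $\underline\sigma_U$ and $\overline\sigma_U$ be its smallest and largest stakes. Define
$$w_s(U)=\frac{\pi_s+\overline\sigma_U}{\underline\sigma_U},\qquad P_s(x,t)=\min_{U:\ \sigma_U\ge x}\frac{\pi_s+t\,\overline\sigma_U}{\underline\sigma_U},\qquad P_s(x)=P_s(x,1).$$
The minimum is over windows, and is $\infty$ if none qualifies.

**Incentives.** Running $s$ costs each operator $c_s>0$. If every member at least breaks even, the total reward satisfies $r_s\ge c_s|\partial s|$, however it is divided. Conversely, $s$ can offer $2c_s$ to each operator on a list and nothing to the others. Joining exactly when listed is then a dominant strategy. So the least reward is $\Theta(c_s|\partial s|)$, and we state prices as committee sizes.

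**Rebalancing.** In [CP24], operators may change services after each attack, and the first attack follows the shock directly. The upper bound in Theorem 1 uses no rebalancing. The lower bound uses only the first attack, so rebalancing does not avoid it.

## 3 Unequal Stakes and the Price of Security

**Theorem 1.** *Fix $\alpha,\varepsilon\in(0,1)$. There is a constant $C=C(\alpha,\varepsilon)$ with the following properties.*

*(a) Suppose $\sigma_V\ge(1+\varepsilon)W$. There is a lottery that, with probability at least $1-1/N$, produces a graph with*
$$|\partial s|\le C\,P_s((1+\varepsilon)W)\log N\qquad\text{for all }s.$$
*This graph is $(\psi,\varepsilon)$-robust against every subadditive adversary with values $\pi$ and $\Phi$.*

*(b) Suppose $\Phi\ge\varepsilon\sigma_V$ and $t:=\min\{\log L,\ \Phi/\sigma_{\max}\}\ge C$. Say that $s$ underpays in a graph $G$ if*
$$|\partial s|<P_s((1-\varepsilon)W,\,t)/C.$$
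*Suppose the underpaying services have total profit at least $\pi_S/\sqrt L$. Then, against $f^*$, either $G$ is insecure, or some shock with $\sigma_D\le\psi\sigma_V$ is followed by a single attack with profit $\Phi$. In particular, $G$ is not $(\psi,\varepsilon')$-robust for any $\varepsilon'\le\Phi/\sigma_V$.*

In (a), each service draws its own committee. It needs only $\pi_s$, the stakes, $W$ and $N$. If $\pi_s=O(\sigma_V/n)$ and $t=\Omega(\log N)$, the bound in (b) is $\Omega(P_s((1-\varepsilon)W)\log N)$. So in that case the logarithm is also necessary.

**Outline of Proof of Theorem 1.** Steps 1 and 2 prove (a), and Steps 3 and 4 prove (b).

1. Each service samples its committee from a window. Every coalition $B$ then has nearly the same share of each committee as of its window. The exceptions are services whose total profit is a small fraction of $\sigma_B$.
2. If every window holds $(1+\varepsilon)W$, a cascade can reach only exceptional services. These yield too little to sustain it.
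3. In any graph, a committee's stake lies in one window, apart from a few heavy members and a negligible remainder. If the service underpays, this window holds less than $(1-\varepsilon)W$.
4. Many such windows lie in a common set holding less than $W$. A random shock and a random coalition concentrated on this set capture enough services to earn $\Phi$.

### 3.1 Proofs of Steps 1 and 2

Give each service a nonempty set $U_s\subseteq V$. Put each $v\in U_s$ in $\partial s$ with probability $q_{sv}$, independently over all pairs. Define
$$g_s(B)=\frac{\sigma_{B\cap U_s}}{\sigma_{U_s}},\qquad h_s(B)=\sum_{v\in B\cap\partial s}\frac{\sigma_v}{q_{sv}\,\sigma_{U_s}}.$$

**Claim 1 (Step 1).** *Let $\eta\in(0,1)$ and $M=80\eta^{-3}\log N$. Suppose $q_{sv}\ge\min\{1,\ M(\pi_s+\sigma_v)/\sigma_{U_s}\}$ for all $s$ and all $v\in U_s$. With probability at least $1-1/N$, both of the following hold.*

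*(i) For every $s$, $|h_s(V)-1|\le\eta$.*

*(ii) For every $B\subseteq V$, the set $\mathrm{Err}(B)=\{s:|h_s(B)-g_s(B)|>\eta\}$ satisfies $\pi_{\mathrm{Err}(B)}\le\eta\,\sigma_B$.*

The proof is in Appendix A. The difficulty is that stakes and profits may both span many scales. We prove one inequality in terms of the cardinalities $|A|$ and $|B|$, and integrate it over level sets.

The *window lottery* takes each $U_s$ to be a window and uses the same probability for all of its members:
$$q_s=\min\{1,\ M(\pi_s+\overline\sigma_{U_s})/\sigma_{U_s}\}.$$
Then $h_s(B)$ is proportional to $\sigma_{B\cap\partial s}$, so feasibility can be stated in terms of $h_s$. By (i),
$$|\partial s|\le\frac{\sigma_{\partial s}}{\underline\sigma_{U_s}}\le\frac{2q_s\sigma_{U_s}}{\underline\sigma_{U_s}}\le2M\,w_s(U_s). \tag{2}$$

**Claim 2 (Step 2).** *Let $\eta=\alpha\varepsilon/11$, and suppose $\sigma_{U_s}\ge(1+\varepsilon)W$ for all $s$. If the outcome of the window lottery satisfies (i) and (ii), then it is $(\psi,\varepsilon)$-robust.*

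*Proof.* Fix a shock $D$ with $\sigma_D\le\psi\sigma_V$ and a cascade after it. Let $Z_j=B_1\cup\dots\cup B_j$ and $\Pi_j=\sum_{i\le j}f(A_i)$, so that $\sigma_{Z_j}\le\Pi_j$. We show by induction that $\Pi_j\le2\eta\sigma_D$. This is clear for $j=0$. If it holds for $j-1$, then $\sigma_{Z_j}\le2\eta\sigma_D+\Phi$. Hence every service $s$ satisfies
$$g_s(Z_j)+\alpha g_s(D)\le\frac{\Phi+(\alpha+2\eta)\psi\sigma_V}{(1+\varepsilon)W}\le\frac{\alpha+2\eta}{1+\varepsilon}\le\alpha-\frac{\alpha\varepsilon}{2}+2\eta<\alpha-3\eta. \tag{3}$$

Now let $s\in A_i$ with $i\le j$. Feasibility gives $h_s(B_i)\ge\alpha\,(h_s(V)-h_s(D)-h_s(Z_{i-1}))$. Merging the coalitions, as in [DR24, Lemma 1], we get
$$h_s(Z_j)+\alpha h_s(D)\ge\alpha h_s(V)\ge\alpha-\eta.$$
Comparing with (3) shows that $s\in\mathrm{Err}(D)\cup\mathrm{Err}(Z_j)$. The sets $A_i$ are disjoint and $f(A_i)\le\pi_{A_i}$. So (ii) gives
$$\Pi_j\le\eta(\sigma_D+\sigma_{Z_j})\le\eta(\sigma_D+\Pi_j).$$
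Therefore $\Pi_j\le2\eta\sigma_D\le\varepsilon\sigma_D$. ∎

Let each $U_s$ attain $P_s((1+\varepsilon)W)$. Claims 1 and 2 together with (2) prove Theorem 1(a).

### 3.2 Proof of Step 3

Assume the hypotheses of (b), and assume that $G$ is secure against $f^*$. We use the constants
$$\alpha'=\min\left\{\alpha\left(1+\frac\varepsilon4\right),\frac{1+\alpha}2\right\},\quad \mu=\frac{(\alpha'-\alpha)\varepsilon}{2},\quad \beta=\frac{\alpha\varepsilon^2}{16},\quad \theta=\min\left\{\frac{\varepsilon}{16},\frac1{4\log(1/\beta)}\right\}.$$
Take $C\ge8/(\mu\theta)$ and put $m=\theta t$. The definition of $t$ gives
$$m\,\sigma_{\max}\le\varepsilon\Phi/16,\qquad \beta^m\ge L^{-1/4}. \tag{4}$$

Write $X_s=\sigma_{\partial s}$. We sort the members $v\in\partial s$ into three kinds:

- $v$ is *heavy* if $\sigma_v>X_s/m$;
- $v$ is *light* if it is not heavy and $\sigma_v<\mu X_s/(4|\partial s|)$;
- $v$ is *middle* otherwise.

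There are fewer than $m$ heavy members. The light members hold at most $\mu X_s/4$.

**Claim 3 (Step 3).** *There are sets $A_0\subseteq S$ and $U\subseteq V$ with*
$$\pi_{A_0}\ge\varepsilon^2\sqrt L\,\Phi/3,\qquad \sigma_U\le(1-\varepsilon/2)W,$$
*such that $U$ contains every middle member of every service in $A_0$.*

*Proof.* The middle members of $s$ lie in
$$U_s=\{v\in V:\ \mu X_s/(4|\partial s|)\le\sigma_v\le X_s/m\}.$$
If this set is nonempty, then (1) gives
$$\frac{\pi_s+t\,\overline\sigma_{U_s}}{\underline\sigma_{U_s}}\le\left(X_s+\frac{X_s}{\theta}\right)\frac{4|\partial s|}{\mu X_s}\le C|\partial s|.$$
So every underpaying service has $\sigma_{U_s}<(1-\varepsilon)W$.

Sort the operators by stake and lay them along $[0,\sigma_V]$ as consecutive segments of lengths $\sigma_v$. Each window occupies an interval. For integers $0\le j\le2\sigma_V/(\varepsilon W)$, let $U^j$ consist of the operators whose segments lie in
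$$[\,j\varepsilon W/2,\ \ j\varepsilon W/2+(1-\varepsilon/2)W\,].$$
Every window holding less than $(1-\varepsilon)W$ lies in some $U^j$. Since $W\ge\Phi\ge\varepsilon\sigma_V$, there are at most $3/\varepsilon^2$ of these sets. The underpaying services have total profit at least $\pi_S/\sqrt L=\sqrt L\,\Phi$. The claim follows by averaging. ∎

### 3.3 Proof of Step 4

**Claim 4 (Step 4).** *If $C$ is large enough, some shock with $\sigma_D\le\psi\sigma_V$ is followed by an attack $(A,B)$ with $f^*(A)=\Phi$.*

*Proof.* Let $\rho=\Phi/(\alpha W)$, so that $1-\rho=\psi\sigma_V/W$. Since $\alpha W\le\sigma_V+\Phi\le2\Phi/\varepsilon$, we have $\rho\ge\varepsilon/2$. Choose disjoint sets $D$ and $B$ independently for each operator:

- An operator in $U$ joins $D$ with probability $1-\rho$, and joins $B$ with probability $\alpha'\rho$.
- An operator outside $U$ joins $B$ with probability $\beta$.

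Every operator joins $B$ with probability at least $\beta$.

Fix $s\in A_0$ and condition on the event that all of its heavy members are in $B$. By (4), this event has probability at least $L^{-1/4}$. The conditioning does not affect the other operators. We estimate three conditional probabilities.

*The shock is small.* We have $\mathbb E\,\sigma_D\le(1-\rho)\sigma_U\le(1-\varepsilon/2)\psi\sigma_V$. By Markov's inequality, $\sigma_D\le\psi\sigma_V$ with probability at least $\varepsilon/2$. If $\psi=0$, then $D$ is always empty.

*The coalition is affordable.* By (4), the heavy members contribute at most $\varepsilon\Phi/16$ to $\sigma_B$. The rest of $\sigma_B$ has mean at most
$$\alpha'\rho\,\sigma_U+\beta\sigma_V\le(1+\varepsilon/4)(1-\varepsilon/2)\Phi+\varepsilon\Phi/16\le(1-3\varepsilon/16)\Phi.$$
Its variance is at most $\sigma_{\max}\Phi\le\Phi^2/t$. By Chebyshev's inequality, $\sigma_B\ge\Phi$ with probability at most $64/(\varepsilon^2t)$.

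*The coalition controls $s$.* This is the event $Y_s\ge0$, where $Y_s=\sigma_{B\cap\partial s}-\alpha\sigma_{\partial s\setminus D}$. A heavy member contributes $(1-\alpha)\sigma_v\ge\mu\sigma_v$ to $Y_s$. A middle member lies in $U$, so it contributes $(\alpha'-\alpha)\rho\sigma_v\ge\mu\sigma_v$ in expectation. A light member contributes at least $-\sigma_v$. Hence
$$\mathbb E\,Y_s\ge\mu X_s-(1+\mu)\mu X_s/4\ge\mu X_s/2.$$
Only members with $\sigma_v\le X_s/m$ are random, so $\operatorname{Var}Y_s\le X_s^2/m$. Thus $Y_s<0$ with probability at most $4/(\mu^2\theta t)$.

For large $C$, the last two failure probabilities are each at most $\varepsilon/8$. Let $\mathcal E$ be the event that $\sigma_D\le\psi\sigma_V$ and $\sigma_B<\Phi$. Removing the conditioning, we get
$$\Pr[\mathcal E\text{ and }Y_s\ge0]\ge\tfrac{\varepsilon}{4}L^{-1/4}.$$

Let $A=\{s\in A_0:Y_s\ge0\}$. Summing over $A_0$ gives
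$$\mathbb E[\pi_A\mathbf 1_{\mathcal E}]\ge\varepsilon^3L^{1/4}\Phi/12.$$
Since $\log L\ge C$, this is at least $\Phi$ for large $C$. So some outcome satisfies both $\mathcal E$ and $\pi_A\ge\Phi$. In that outcome $(A,B)$ is feasible after $D$, and $f^*(A)=\Phi>\sigma_B$. ∎

This attack earns $\Phi>\varepsilon'\sigma_D$ whenever $\varepsilon'\le\Phi/\sigma_V$, which completes the proof of Theorem 1.

### 3.4 Consequences

For the next two corollaries, fix $\alpha$, $\psi$ and $\varphi=\Phi/\sigma_V>0$. This fixes the collateral ratio $\lambda=1/(\psi+\varphi/\alpha)$. Also fix $\varepsilon_0\in(0,\varphi]$. The *price* is the least average committee size of a graph that is $(\psi,\varepsilon_0)$-robust against $f^*$. Both corollaries are proved in Appendix B.

**Corollary 1.** *Suppose $k<\lambda<k+1$ for an integer $k\ge1$, and $\pi_s\le\sigma_V/n$ for all $s$. For every stake distribution, the price is $O(n^{1/k}\log N)$. For infinitely many $n$, there is such an instance with $N=O(n)$ and price $\Omega(n^{1/k})$.*

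When $\psi=0$, the complete graph is $\gamma$-secure for $\gamma=\lambda-1$. So the worst-case exchange rate between overcollateralization and rewards is $n^{1/\lceil\gamma\rceil}$ for non-integer $\gamma>0$.

**Corollary 2.** *Let $\lambda>1$ and $\sigma_i=i^{-\zeta}$ for $i=1,\dots,n$, with $\zeta\ge0$ fixed. Suppose the services are identical, with $\pi_s\le\sigma_{\min}$, $|S|\le n^{O(1)}$ and $L\ge n^{\Omega(1)}$. Then the price is*
$$\Theta(\log n)\ \text{ if }\zeta<1,\qquad n^{1/\lambda+o(1)}\ \text{ if }\zeta=1,\qquad \Theta(1)\ \text{ if }\zeta>1.$$

**Pro-rata rewards.** Suppose the operators with stake at least $x$ hold more than $W$. Let $s$ divide $r_s=c_s(1+2W/x)$ in proportion to stake. If $\sigma_{\partial s}\le W$, one of these operators is outside the committee and would earn at least $r_sx/(W+x)>c_s$ by joining. So every equilibrium has $\sigma_{\partial s}>W$, and no attack can follow a shock with $\sigma_D\le\psi\sigma_V$. This gives $r_s/c_s=O(n^{1/\lambda}\log n)$ for $\zeta=1$, and $O(1)$ for $\zeta>1$. In these two cases of Corollary 2, operator-specific rewards save at most a factor $n^{o(1)}$.

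**The regime of [CP24].** Suppose $f=f_p$, $n\ge|S|$ and $\pi_s\le K\sigma_{\min}$, with $p>1$, $K$ and $\psi$ fixed and $n$ large. Then $\Phi/\sigma_V\le Kn^{1/p-1}$. Operators with stake at least $\sigma_V/(2n)$ hold at least half of the stake. So some window with $\overline\sigma_U\le2\underline\sigma_U$ holds $\Omega(\sigma_V/\log n)$, which exceeds $2\Phi/\alpha$. Theorem 1(a) with no shock gives a secure graph with committees of size $O(\log N)$.

After a shock and one attack, the same argument applies to the survivors. Rebalancing to a secure graph on them ends the cascade, so
$$R_\psi\le\psi+\Phi/\sigma_V\le\psi+K/|S|^{1-1/p}.$$
This is the cascade bound of [CP24, Theorem 1], with logarithmic rewards and no dependence on $\sigma_{\max}/\sigma_{\min}$.

**Reweighted votes.** Suppose a service may choose its members' voting weights, while attackers still lose their whole stake. Take $U_s=V$ and $q_{sv}=\min\{1,M(\pi_s+\sigma_v)/\sigma_V\}$. Give member $v$ the usual importance-sampling weight $\sigma_v/q_{sv}$. Voting weight is again proportional to $h_s$, so the proof of Claim 2 is unchanged. Whenever $\sigma_V\ge(1+\varepsilon)W$, this gives robustness with expected committee size $O((1+n\pi_s/\sigma_V)\log N)$, for every stake distribution.

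## 4 Reward Selection for a Given Adversary

Theorem 1 uses only $\pi$ and $\Phi$. A designer who knows more about $f$ may pay less, by sending different services to different windows. We now show that this is essentially the only further saving available. No assumption on stakes, profits or leverage is needed.

**Covered plans.** A *plan* assigns a window $U_s$ to each service. It is *$\kappa$-covered* if it satisfies the Hall-type condition
$$\kappa\,f(\{s:U_s\subseteq U\})\le\sigma_U\qquad\text{for every window }U.$$
There are at most $n^2$ such inequalities.

**Theorem 2.** *Let $f$ be any monotone subadditive adversary.*

*(a) If $G$ is $\gamma$-secure with $\gamma\ge0$, there is a $(1+\gamma)$-covered plan with $w_s(U_s)\le2|\partial s|/(1-\alpha)$ for all $s$.*

*(b) Let $\gamma>0$, and suppose a plan is $\kappa$-covered with $\kappa=5(1+\gamma)/\alpha$. With probability at least $1-1/N$, its window lottery is $\gamma$-secure and has $|\partial s|=O_{\alpha,\gamma}(w_s(U_s)\log N)$ for all $s$.*

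*Proof.* (a) Let $X_s=\sigma_{\partial s}$ and $U_s=\{v:(1-\alpha)X_s/|\partial s|\le\sigma_v\le X_s\}$. The members of $\partial s$ outside $U_s$ hold at most $(1-\alpha)X_s$. So $U_s$ is nonempty, and any window containing it controls $s$. For each window $U$, the pair $(\{s:U_s\subseteq U\},U)$ is therefore feasible, unless its first set is empty. The covering condition now follows from $\gamma$-security. The bound on $w_s(U_s)$ follows from (1).

(b) Apply Claim 1 with $\eta=\min\{\alpha/4,\ 1/(5(1+\gamma))\}$. The bound on $|\partial s|$ is (2). Let $(A,B)$ be feasible and put $A'=A\setminus\mathrm{Err}(B)$. Every $s\in A'$ has
$$g_s(B)\ge\alpha(1-\eta)-\eta\ge\alpha/2.$$

Let $J=\bigcup_{s\in A'}U_s$. We use the covering argument behind the Hardy–Littlewood maximal inequality. Windows are intervals in the ordered list of distinct stakes. So a minimal subfamily with union $J$ covers each operator at most twice. Each of its windows has $\sigma_{U_s}\le(2/\alpha)\sigma_{B\cap U_s}$, and summing gives $\sigma_J\le4\sigma_B/\alpha$.

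Split $J$ into its maximal windows, which are disjoint. Each $U_s$ with $s\in A'$ lies in one of them. Subadditivity and the covering condition give $f(A')\le\sigma_J/\kappa$. Therefore
$$f(A)\le f(A')+\pi_{\mathrm{Err}(B)}\le\frac{4\sigma_B}{\alpha\kappa}+\eta\,\sigma_B\le\frac{\sigma_B}{1+\gamma}.$$
Since $f(A)>0$ and $\gamma>0$, this also shows that $(A,B)$ is not an attack. ∎

**The $\ell_p$ adversary.** The polynomial price under Zipf stakes appears for every $p>1$.

**Corollary 3.** *Let $\sigma_i=1/i$ and $f=f_p$, with identical services, $\pi_s\le1/n$ and $|S|\le n^{O(1)}$. Let $\Phi=\varphi\sigma_V$ for a fixed $\varphi\in(0,\alpha/40]$, and let $n$ be large. The least average committee size of a secure graph is $O(\log n)$ if $p=1$. For fixed $p>1$ it is*
$$n^{\Theta(\varphi^{p/(p-1)})},$$
*where the constants in the exponent depend only on $p$ and $\alpha$.*

The proof is in Appendix B.

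**Approximation guarantees.** Let $\mathrm{OPT}_\Gamma$ be the least value of $\sum_sc_s|\partial s|$ over $\Gamma$-secure graphs. For $f_p$, the covering condition becomes linear after taking $p$-th powers. Appendix C rounds the resulting linear program.

**Theorem 3.** *Fix $\alpha$, $p\in(1,\infty)$ and $\gamma>0$. There is a constant $C_p$ such that the following holds with $1+\Gamma=5C_p(1+\gamma)/\alpha$. Given any stakes, profits and costs with $\mathrm{OPT}_\Gamma<\infty$ against $f_p$, a polynomial-time algorithm returns, with probability at least $1-1/N$, a $\gamma$-secure graph of cost $O(\log N)\cdot\mathrm{OPT}_\Gamma$.*

No such guarantee is possible when a submodular $f$ is accessed by value queries.

**Theorem 4.** *Fix $\alpha$, an integer $k\ge1$ and $\lambda\in(k,k+1)$. Consider monotone submodular instances with $\alpha\sigma_V=\lambda\Phi$, $\pi_s=\sigma_{\min}$ and $N=O(n)$. Suppose an algorithm makes $e^{o(n)}$ value queries and returns a secure graph with probability at least $2/3$ on each such instance. Then, for infinitely many $n$, there is an instance on which:*

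- *some $(k-1)$-secure graph has committees of size $O(\log n)$;*
- *with probability at least $1/2$, the algorithm's average committee size is $\Omega(n^{1/k})$.*

The proof is in Appendix D. By Corollary 1, the window lottery achieves $O(n^{1/k}\log n)$ on these instances with only $|S|+1$ queries. So the exponent is tight.

## 5 Conclusion and Future Directions

Submodular profits let many services share a small pool of capital. With stake-weighted voting, however, a small committee draws only on capital held by operators of similar size. Against the worst submodular adversary, and under the hypotheses of Theorem 1(b), this sets the price of security. The number of services enters only through a logarithm, and rebalancing after the first attack does not help. A protocol can avoid the polynomial price by keeping stakes comparable or by reweighting votes.

Three questions remain open. The first is the exact exponent in Corollary 3. The second is the price of bounding cascades without rebalancing when $\Phi$ is much smaller than the shock, where Theorem 1(b) does not apply. The third is how the price changes when operators can split or merge their stake at a cost.

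## References

[BE25] R. Bar-Zur and I. Eyal. Elastic restaking networks. arXiv:2503.00170.

[CP24] T. Chitra and M. Pai. How much should you pay for restaking security? arXiv:2408.00928.

[DR24] N. Durvasula and T. Roughgarden. Robust restaking networks. arXiv:2407.21785.

[Eig23] EigenLayer Team. EigenLayer: The restaking collective. Whitepaper, 2023.

[Gil+17] Y. Gilad, R. Hemo, S. Micali, G. Vlachos and N. Zeldovich. Algorand: Scaling Byzantine agreements for cryptocurrencies. SOSP, 2017.

[GKR23] P. Gaži, A. Kiayias and A. Russell. Fait accompli committee selection: Improving the size-security tradeoff of stake-based committees. IACR ePrint 2023/1273.

[MS25] A. Mamageishvili and B. Sudakov. The cost of secure restaking vs. Proof-of-Stake. arXiv:2505.24440.

[RT00] J. Radhakrishnan and A. Ta-Shma. Bounds for dispersers, extractors, and depth-two superconcentrators. *SIAM J. Discrete Math.* 13, 2000.

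[SF08] Z. Svitkina and L. Fleischer. Submodular approximation: Sampling-based algorithms and lower bounds. arXiv:0805.1071.

[ST93] D. Shmoys and É. Tardos. An approximation algorithm for the generalized assignment problem. *Math. Programming* 62, 1993.

[SYH25] Y. Sun, H. Yu and R. Hou. Committee selection with non-proportional weights. National University of Singapore, 2025.

[TF23] A. Tonkikh and L. Freitas. Swiper: A new paradigm for efficient weighted distributed protocols. arXiv:2307.15561.

[ZCM26] Z. Zhang, J. Cho and F. Marmolejo-Cossío. Collateral architecture and correlated slashing in liquid restaking. arXiv:2611.31700.

[Zuc97] D. Zuckerman. Randomness-optimal oblivious sampling. *Random Structures & Algorithms* 11, 1997.

## A Proof of Claim 1

Pairs with $q_{sv}=1$ contribute equally to $h_s$ and $g_s$. All sums below therefore range only over pairs with $v\in U_s$ and $q_{sv}<1$. Let $\xi_{sv}$ be the indicator of $v\in\partial s$, let $\delta=\eta/2$, and put
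$$X^{\pm}_{sv}=\pm(\xi_{sv}-q_{sv})-\delta q_{sv}.$$
For $0\le x\le\delta$ we have $e^{\pm x}-1\mp x\le x^2\le\delta x$. Hence
$$\mathbb E\,e^{xX^\pm_{sv}}\le\exp\big(q_{sv}(e^{\pm x}-1\mp x-\delta x)\big)\le1.$$
By independence and Markov's inequality, any coefficients $a_{sv}\in[0,1/M]$ and any $y>0$ satisfy
$$\Pr\Big[\sum a_{sv}X^\pm_{sv}>y\Big]\le e^{-\delta My}. \tag{5}$$

For (i), fix $s$ and apply (5) to its pairs with $a_{sv}=\sigma_v/(q_{sv}\sigma_{U_s})$ and $y=\delta$. The sum is at least $\pm(h_s(V)-1)-\delta$. So (i) fails with probability at most $2Ne^{-\delta^2M}\le2N^{-19}$.

For (ii), take
$$a_{sv}=\frac{\max\{\pi_s,\sigma_v\}}{q_{sv}\,\sigma_{U_s}}\le\frac1M,\qquad \nu=\frac{\eta^2}{8},$$
so that $\delta M\nu=5\log N$. Consider the inequalities
$$\sum_{s\in A,\ v\in B}a_{sv}X^\pm_{sv}\le\nu\,(|A|+|B|)\qquad\text{for all }A\subseteq S,\ B\subseteq V. \tag{6}$$
They are trivial when $A$ or $B$ is empty. By (5) and a union bound, they all hold except with probability
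$$2\sum_{i,j\ge1}N^{i+j}N^{-5(i+j)}\le8N^{-8}.$$
The two failure probabilities sum to at most $1/N$.

Assume (6) and fix $A$ and $B$. Apply (6) to the sets $\{s\in A:\pi_s>\tau\}$ and $\{v\in B:\sigma_v>\tau\}$, and integrate over $\tau>0$. This gives
$$\sum_{s\in A,\ v\in B}\min\{\pi_s,\sigma_v\}\,a_{sv}X^\pm_{sv}\le\nu\,(\pi_A+\sigma_B).$$
Since $\min\{\pi_s,\sigma_v\}\,a_{sv}=\pi_s\sigma_v/(q_{sv}\sigma_{U_s})$ and $g_s(B)\le1$, we obtain
$$\sum_{s\in A}\pi_s\big(\pm(h_s(B)-g_s(B))-\delta\big)\le\nu\,(\pi_A+\sigma_B).$$
Now take $A=\{s:\pm(h_s(B)-g_s(B))>\eta\}$. Then $(\eta/2-\nu)\pi_A\le\nu\sigma_B$, so $\pi_A\le\eta\sigma_B/3$. Adding the bounds for the two signs proves (ii). ∎

## B Proofs of the Corollaries

**Corollary 1.** Choose $\varepsilon\in(0,\varepsilon_0]$ so small that $(1-\varepsilon)\lambda/k\ge1+\varepsilon$ and $(1-\varepsilon)/\lambda>1/(k+1)$.

For the upper bound, operators with stake below $\varepsilon\sigma_V/n$ hold at most $\varepsilon\sigma_V$. Split $[\varepsilon\sigma_V/n,\sigma_V]$ into $k$ intervals, each with endpoint ratio $(n/\varepsilon)^{1/k}$. One of them defines a window $U$ with
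$$\sigma_U\ge(1-\varepsilon)\sigma_V/k\ge(1+\varepsilon)W,\qquad w_s(U)\le1/\varepsilon+(n/\varepsilon)^{1/k}.$$
Now apply Theorem 1(a).

For the lower bound we define the *tiered instance*. Let $Q\ge2$ be an integer, and let $C\ge2$ be the constant of Theorem 1. Put $m_0=\lceil C/\varphi\rceil$. For $j=0,\dots,k$, tier $j$ has $m_0Q^j$ operators of stake $Q^{k-j}$. Let $\Phi=\varphi\sigma_V$, and take $\lceil e^C\Phi\rceil$ services with $\pi_s=1$. Then $n$, $\Phi$ and $|S|$ are all $\Theta(Q^k)$, and $t\ge C$.

Each tier holds $\sigma_V/(k+1)<(1-\varepsilon)W$. So any window holding $(1-\varepsilon)W$ meets two tiers, and $P_s((1-\varepsilon)W,t)\ge Q$. Since $L\ge4$, Theorem 1(b) forces at least half of the services to have $|\partial s|\ge Q/C=\Omega(n^{1/k})$. ∎

**Corollary 2.** Suppose $\zeta<1$. For a small fixed $\delta$, the window of operators with stake at most $(\delta n)^{-\zeta}$ holds a fraction $1-O(\delta^{1-\zeta})$ of the stake. It has $w_s\le1+\delta^{-\zeta}$, so Theorem 1(a) gives $O(\log n)$. Also $t=\Omega(\log n)$ and $P_s(x,t)\ge t$, so Theorem 1(b) gives $\Omega(\log n)$.

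Suppose $\zeta\ge1$. Let every service hire the largest operators until its committee holds more than $W$. No attack can then follow a shock with $\sigma_D\le\psi\sigma_V$. This takes $O(n^{1/\lambda})$ operators if $\zeta=1$, and $O(1)$ if $\zeta>1$. By (1), every service needs at least one operator.

For the lower bound at $\zeta=1$, every window satisfies
$$\sigma_U\le1+\log(\overline\sigma_U/\underline\sigma_U). \tag{7}$$
Since $W\ge(\log n)/\lambda$, this gives $P_s((1-\varepsilon)W)\ge n^{(1-\varepsilon)/\lambda}/e$. Also $t\to\infty$. Apply Theorem 1(b) for each small fixed $\varepsilon$. ∎

**Corollary 3.** For the upper bound, let $1\le k\le(\log n)/4$. For $0\le j<k$, take the window of ranks in $[n^{j/k},n^{(j+1)/k})$. Each holds at least $(\log n)/k-1\ge\sigma_V/(2k)$ and has $w_s\le1+n^{1/k}$. Assign at most $2|S|/k$ services to each.

A window that contains exactly $i\ge1$ of these $k$ windows holds at least $i\sigma_V/(2k)$. The services assigned inside it have joint profit at most $\Phi(2i/k)^{1/p}\le2i\Phi k^{-1/p}$. So the plan is $(10/\alpha)$-covered if
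$$k^{1-1/p}\le\alpha/(40\varphi).$$
Theorem 2(b) with $\gamma=1$ then gives committees of size $O(n^{1/k}\log n)$. For $p=1$, take $k=\lfloor(\log n)/4\rfloor$. For $p>1$, take $k=\lfloor(\alpha/(40\varphi))^{p/(p-1)}\rfloor$.

For the lower bound, let a secure graph have average committee size $d$. Put $Q=4d/(1-\alpha)\ge4$. We may assume $Q\le n$, since otherwise $d=\Omega(n)$. By Theorem 2(a), there is a $1$-covered plan in which at least half of the services have $\overline\sigma_{U_s}/\underline\sigma_{U_s}\le Q$.

Each such window lies in one of the sets $\{v:Q^{-j-2}\le\sigma_v\le Q^{-j}\}$ with $0\le j\le\log n/\log Q$. By (7), each of these sets holds at most $3\log Q$. Since $f_p^p$ is additive, the covering condition gives
$$\frac{(\varphi\log n)^p}{2}\le\frac{\Phi^p}{2}\le\frac{2\log n}{\log Q}\,(3\log Q)^p.$$
Hence $\log Q\ge\big(\varphi^p/(4\cdot3^p)\big)^{1/(p-1)}\log n$. ∎

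## C Approximation Algorithm

We use the rounding theorem of Shmoys and Tardos [ST93]. Suppose jobs with given sizes are fractionally assigned to machines, and each job–machine pair has a cost. Then an integral assignment of no greater cost can be found in polynomial time. The load on each machine grows by at most the size of the largest job fractionally assigned to it.

Lay the operators along $[0,\sigma_V]$ as in Claim 3. A window $U$ has *type* $(i,j)$ if $2^i\le\sigma_U<2^{i+1}$ and its left endpoint lies in $[j2^i,(j+1)2^i)$. At most $n^2$ types occur. Put $K=1+\Gamma$. The algorithm has three steps.

1. Solve the following linear program. It has a variable $z_{sU}\ge0$ for each service $s$ and window $U$ with $K\pi_s\le\sigma_U$.
$$\begin{aligned}\text{minimize }&\sum_{s,U}c_s\,w_s(U)\,z_{sU}\\ \text{subject to }&\sum_Uz_{sU}=1&&\text{for every service }s,\\ &\sum_s\sum_{U\subseteq J}(K\pi_s)^p\,z_{sU}\le\sigma_J^p&&\text{for every window }J.\end{aligned}$$
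2. Round the solution, treating types as machines and service $s$ as a job of size $(K\pi_s)^p$. The cost of $s$ on a type is the least $c_sw_s(U)$ over windows of that type. Give $s$ the cheapest window of its assigned type.
3. Run the window lottery of Theorem 2(b).

*Proof of Theorem 3.* By Theorem 2(a), the program is feasible and has value at most $2\,\mathrm{OPT}_\Gamma/(1-\alpha)$. Rounding does not increase the cost. It remains to check that the rounded plan is covered.

Fix a window $J$ and let $x=\sigma_J$. Call a type *relevant* if some window of that type lies in $J$. A relevant type $(i,j)$ has $2^i\le x$. For each such $i$, there are at most $x/2^i+2\le3x/2^i$ relevant values of $j$.

Every window of a relevant type starts within distance $x$ of $J$ and has length less than $2x$. So all these windows lie in a single window holding at most $5x$. Their total fractional load is therefore at most $(5x)^p$.

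Rounding adds at most $2^{(i+1)p}$ to the load of type $(i,j)$. Over all relevant types, it adds at most
$$\sum_{i:\ 2^i\le x}\frac{3x}{2^i}\,2^{(i+1)p}\le\frac{3\cdot2^p}{1-2^{1-p}}\,x^p.$$
Define $C_p$ by $C_p^p=5^p+3\cdot2^p/(1-2^{1-p})$. Then $K\,f_p(\{s:U_s\subseteq J\})\le C_p\,\sigma_J$. So the plan is $\kappa$-covered with $\kappa=K/C_p=5(1+\gamma)/\alpha$, and Theorem 2(b) completes the proof. ∎

## D Proof of Theorem 4

We hide a random partition from the value oracle, following the method of [SF08]. Take the tiered instance of Appendix B with $\psi=0$ and $\varphi=\alpha/\lambda$. There $f^*(A)=\min\{|A|,\Phi\}$, and every graph secure against $f^*$ has average committee size $\Omega(n^{1/k})$.

Choose $\delta>0$ with $k(1+\delta)<\lambda$, and put $\Phi'=(1+\delta)\Phi/(k+1)$. For a partition $\chi=(S_0,\dots,S_k)$ of the services, define the monotone submodular function
$$f_\chi(A)=\min\Big\{\Phi,\ \sum_{j=0}^k\min\{|A\cap S_j|,\Phi'\}\Big\}.$$

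*Each $f_\chi$ admits a cheap graph.* Tier $j$ holds $\lambda\Phi'/(\alpha(1+\delta))$. This exceeds $k\Phi'/\alpha$ by a fixed factor greater than one. Apply Theorem 1(a), with no shock, to tier $j$, the services $S_j$ and the adversary $k\min\{|A|,\Phi'\}$. All stakes in the tier are equal and at least $1$, so the committees have size $O(\log n)$. In the union of these $k+1$ graphs, every feasible pair satisfies
$$\sigma_B>k\sum_j\min\{|A\cap S_j|,\Phi'\}\ge k\,f_\chi(A).$$
So the union is $(k-1)$-secure.

*A random $f_\chi$ looks like $f^*$.* Put each service in a uniformly random part, independently. Fix $A$ with $|A|\le\lceil\Phi\rceil$. By Hoeffding's inequality, $|A\cap S_j|\le\Phi'$ for all $j$, except with probability $e^{-\Omega(n)}$. In that case $f_\chi(A)=f^*(A)$. For larger $A$, apply this to a fixed subset of size $\lceil\Phi\rceil$ and use monotonicity.

Fix the algorithm's random choices and consider its run on $f^*$. With probability $1-o(1)$ over $\chi$, the function $f_\chi$ agrees with $f^*$ on $S$ and on all $e^{o(n)}$ queried sets. The algorithm then returns the same graph for both. On $f^*$ it returns a graph of average committee size $\Omega(n^{1/k})$ with probability at least $2/3$. By averaging, there is a $\chi$ with $f_\chi(S)=\Phi$ on which it does so with probability at least $1/2$. ∎
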